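# An Asymptotic Oracle Inequality for Classification With Imprecise Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier based on imprecise hidden Markov models (iHMMs) discards every class whose upper likelihood is below the lower likelihood of another. Its probability intervals are usually learned with the imprecise Dirichlet model, and are then much narrower than the sampling error. We prove that the classifier is reliable nonetheless. We consider equiprobable classes, each trained on $n$ symbols from a discrete stationary HMM in a compact identifiable family with positive parameters and nonsingular Fisher information. Counts come from labeled states or from a consistent Baum-Welch fixed point. As $n\to\infty$, the probability of discarding the true class exceeds the Bayes error by at most an explicit tail term, uniformly in the sources and in the test length. For two classes, prior strength $s=2$, $N$ states and $M\ge N$ symbols, this term is at most $(2/e)^{NM}$. If the family has an interior point, the corresponding worst-case excess is at least $1/2$ for every single-valued classifier, and also for the same intervals with parameters held constant in time. For two classes and Baum-Welch learning we identify a threshold in $s$ that becomes sharp as the number of parameters grows.

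**Keywords:** hidden Markov models, imprecise Dirichlet model, credal classification, Baum-Welch algorithm, oracle inequality.

## 1. Introduction

Hidden Markov models (HMMs) classify sequences by comparing likelihoods under one fitted model per class. Estimation errors accumulate along the test sequence, so a long sequence can appear to give overwhelming evidence for the wrong class.

Mauá, Antonucci and de Campos [1] replace each fitted distribution by a set, obtained from observed or expected counts with the imprecise Dirichlet model (IDM) [2]. They compute lower and upper likelihoods at the cost of an ordinary likelihood, and return the undominated classes. Their central claim, supported by experiments, is that the method withholds a decision when the evidence is too weak.

There is an evident reason to doubt this claim. With $n$ training symbols, the IDM intervals have width of order $1/n$, while the estimation error has order $1/\sqrt n$. The probability that they contain the true parameters tends to zero.

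This paper shows that the claim nevertheless holds in a strong sense. Our benchmark is an oracle that knows the true HMMs. Suppose that two equiprobable classes have equally long training sequences, and that the standard regularity conditions of Sections 3 and 4 hold. We prove that, as $n\to\infty$,

$$
\mathbb P(\text{true class discarded})\ \le\ \mathbb P(\text{oracle errs})+\mathbb P\big(\chi^2_{d+1}>2s\kappa\big)+o(1),
$$

uniformly in the two sources and in the test length $T$. Here $s$ is the IDM prior strength, $d$ is the number of free parameters, and $\kappa$ is an explicit constant, at least the number of states times the number of symbols. A similar inequality holds for any fixed number of classes.

The explanation is that an iHMM may choose different parameters at each time step. This widens the range of the log-likelihood to about $s\kappa T/n$. The systematic loss of log-likelihood caused by estimation has the same order, being about $dT/(2n)$ under Baum-Welch learning. If the parameters are instead held constant in time, the guarantee fails for every $s=o(\sqrt n)$. The feature that makes iHMMs easy to compute with is thus also what makes them reliable.

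We next discuss earlier work (Section 2) and set up HMMs (Section 3) and iHMMs (Section 4). We then expand the likelihood bounds (Section 5), show that well separated classes are told apart (Section 6), prove the oracle inequality (Section 7), and give converse results (Section 8). Section 9 concludes.

## 2. Related Work

Walley [2] introduced the IDM and suggested the values $s=1$ and $s=2$. Antonucci et al. [3] combined it with Baum-Welch expected counts. The classifier we analyze is that of [1], with discrete emissions. These works on iHMMs, like that of Corani and Zaffalon [4] on the naive credal classifier, assess reliability empirically. We know of no earlier bound on the error probability of the learned iHMM classifier.

Piatti et al. [5] showed that exact updating of near-ignorance priors gives vacuous predictions for a broad class of latent-variable problems. This leaves the use of expected counts without an evident Bayesian justification. Our results give it a frequentist one.

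Gutman [6] studied classification of observed Markov sources from training sequences, with a reject option, and Merhav [7] studied universal classification of HMMs. They design test statistics and analyze error exponents. We analyze an existing linear-time method, and compare its error probability with the Bayes error at all ratios $T/n$.

The likelihood theory of HMMs is due to Baum and Petrie [8], Leroux [9], and Bickel, Ritov and Rydén [10], among others. Lemmas 1 to 4 are versions of known facts. We include proofs because our sources vary with $n$. The proof of Lemma 5(b) adds the test case to the training data and conditions on a sufficient statistic, an idea taken from Venn and conformal prediction [11, 12].

## 3. Hidden Markov Models

A stationary HMM has states $Q_t\in\{1,\dots,N\}$ and observations $O_t\in\{1,\dots,M\}$, with $M\ge2$. It is given by transition distributions $a^i$ and emission distributions $b^i$. We identify it with the vector $\theta$ of its

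$$d=N(M+N-2)$$

free parameters. The chain starts from its stationary distribution $\pi_\theta$. We write $p_\theta(o)$ for the probability of $o=o_{1:T}$, and $\ell_T(\theta)=\log p_\theta(O_{1:T})$. The Fisher information is $I(\theta)=\lim_T T^{-1}\mathbb E_\theta[\nabla\ell_T\nabla\ell_T^{\top}]$.

**Definition 1.** A compact set $\Theta$ of HMMs is *regular* if all their transition and emission probabilities are positive, $I(\theta)$ is nonsingular on $\Theta$, and distinct members have distinct laws for the observation process.

The last condition fixes a labeling of the states. Throughout, $\Theta$ is regular. Choose $\eta>0$ below all transition and emission probabilities in $\Theta$, and let $\Theta_\eta$ contain all HMMs whose probabilities are at least $\eta$. Implied constants do not depend on $n$, $T$ or $o$. Convergence in distribution is denoted by $\Rightarrow$.

Consider weights $\psi_1(q_1)$ and $\psi_t(q_{t-1},q_t)$, $2\le t\le T$, with values in $[\eta^2,1]$. Let $\mathcal Z(\psi)=\sum_q\prod_t\psi_t$, and let $\mathbb E_\psi$ refer to the distribution $\prod_t\psi_t/\mathcal Z(\psi)$. For $\theta\in\Theta_\eta$, the weights

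$$\psi_1(j)=\pi_\theta(j)b^j(o_1),\qquad \psi_t(i,j)=a^i(j)b^j(o_t)$$

give $\mathcal Z=p_\theta(o)$ and the posterior distribution of the states. A *term at time $t$* is a function of $(q_{t-1},q_t)$, or of $q_1$ if $t=1$. Put $r=1-\eta^4$.

**Lemma 1.**

(a) *Under $\mathbb E_\psi$ the states form a Markov chain. Its kernel at time $t$ depends only on $\psi_{t:T}$ and contracts total variation by the factor $r$.*

(b) *The joint central moment of two or three bounded terms is $O(r^{D/2})$, where $D$ is the largest distance between their times.*

(c) *If $\psi'_t=\psi_te^{g_t}$ also takes values in $[\eta^2,1]$, and $f_t$ is a term at time $t$, then*

$$|\mathbb E_{\psi'}f_t-\mathbb E_\psi f_t|=O\Big(\|f_t\|_\infty\sum_u r^{|t-u|/2}\|g_u\|_\infty\Big),\tag{1}$$

$$\log\frac{\mathcal Z(\psi')}{\mathcal Z(\psi)}=\sum_t\mathbb E_\psi g_t+O\big(T\max_t\|g_t\|_\infty^2\big).\tag{2}$$

*Proof.* The kernel is proportional to $\psi_t(i,j)\beta(j)$, where $\beta(j)$ is the total weight of continuations from $j$. Since $\beta(j)/\beta(j')\ge\eta^2$, every entry of the kernel is at least $\eta^4/N$. This gives (a).

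For (b), order the centered terms by time and split their product at the largest gap, which is at least $D/2$. One side is a single centered term, so the moment is a covariance across that gap. Now apply (a).

For (c), interpolate with the weights $\psi_te^{vg_t}$, $0\le v\le1$. The derivative of the mean of $f_t$ is its covariance with $\sum_ug_u$. The first two derivatives of $\log\mathcal Z$ are the mean and variance of $\sum_ug_u$. Both claims follow from (b). □

Call a uniformly bounded family $G_t(\theta,o_{1:T})$ *quasi-local* if, for each $\delta>0$, there are $k$ and a function $G$, continuous in $\theta$, such that

$$|G_t(\theta,o_{1:T})-G(\theta,o_{t-k:t+k})|\le\delta\qquad\text{whenever }k+1<t\le T-k.$$

The posterior probabilities

$$\gamma_t(i)=\mathbb P_\theta(Q_t=i\mid o),\qquad \xi_t(i,j)=\mathbb P_\theta(Q_{t-1}=i,Q_t=j\mid o)$$

are quasi-local. To see this, replace the weights outside the window by $1$ and use (1).

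In the next two lemmas, $\theta_n\to\theta$ in $\Theta$, $T=T_n\to\infty$, and the observations are generated by $\theta_n$.

**Lemma 2.** *For a quasi-local family, $T^{-1}\sum_tG_t(\theta_n,O_{1:T})$ converges in probability to $\lim_TT^{-1}\sum_t\mathbb E_\theta G_t(\theta,O_{1:T})$.*

*Proof.* For a function of a fixed window, the mean converges by continuity. The variance of the average is $O(1/T)$, because the chain $(Q_t,O_t)$ mixes geometrically, uniformly on $\Theta_\eta$. The general case follows by letting $\delta\to0$. □

**Lemma 3.** *The derivatives of $\ell_T$ of orders one to three are $O(T)$ on $\Theta_\eta$. Moreover,*

$$T^{-1/2}\nabla\ell_T(\theta_n)\Rightarrow\mathcal N(0,I(\theta)),\qquad -T^{-1}\nabla^2\ell_T(\theta_n)\to I(\theta)\ \text{ in probability}.$$

*Hence, uniformly for $u$ in any neighborhoods shrinking to zero,*

$$\ell_T(\theta_n+u)-\ell_T(\theta_n)=u^\top\nabla\ell_T(\theta_n)-\tfrac T2\,u^\top I(\theta)u+o_P(T|u|^2).\tag{3}$$

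*Proof.* The derivatives of $\log\mathcal Z$ are sums of means, covariances and third central moments of derivatives of the $\log\psi_t$. They are $O(T)$ by Lemma 1(b).

Let $x_t=p_\theta(o_t\mid o_{1:t-1})\ge\eta$. For $t\ge2$, this is the posterior mean given $o_{1:t-1}$ of $f(Q_{t-1})$, where $f(i)=\sum_ja^i(j)b^j(o_t)$. Under that posterior,

$$\nabla x_t=\mathbb E\nabla f+\sum_{u<t}\operatorname{Cov}(f,\nabla\log\psi_u).$$

Lemma 1(b) shows that $\nabla x_t$ is bounded and, after one more differentiation, that $\nabla^2x_t$ is bounded.

Both $x_t$ and $\nabla x_t$ are quasi-local. Indeed, dropping the summands with $u<t-k$ costs $O(r^{k/2})$. Replacing the weights before time $t-2k$ by $1$ then costs $O(kr^k)$, by Lemma 1(a).

Thus $D_t=\nabla x_t/x_t$ are bounded, quasi-local martingale differences with sum $\nabla\ell_T$. Lemma 2 gives $T^{-1}\sum_tD_tD_t^\top\to I(\theta)$. The central limit theorem for martingale arrays [13] gives the first limit. Finally,

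$$-\nabla^2\ell_T=\sum_tD_tD_t^\top-\sum_t\nabla^2x_t/x_t,$$

and the last sum is a martingale with bounded increments. This gives the second limit, and Taylor's formula gives (3). □

Since the score has mean zero, the bound on second derivatives also gives

$$\mathrm{KL}(p_\theta\,\|\,p_{\theta'})=O(T|\theta-\theta'|^2)\qquad\text{on }\Theta_\eta.\tag{4}$$

We use one further classical fact [8, 9]. If two HMMs with positive parameters have different observation laws, then

$$\lim_TT^{-1}\mathrm{KL}(p_\theta\,\|\,p_{\theta'})>0.\tag{5}$$

## 4. Imprecise Hidden Markov Models

### 4.1. Learning

A training sequence of length $n$ supplies transition and emission counts, with row totals $n_i$ and $n'_i$. Normalizing the rows gives $\hat\theta=(\hat a,\hat b)$. We allow two ways of obtaining the counts.

**L** The training states are labeled, and the counts are the observed ones.

**BW** The training states are hidden, and the counts are the expected counts at a fixed point of the Baum-Welch algorithm, with any initial state distribution. We assume that this fixed point is consistent: after relabeling its states, $\hat\theta-\theta\to0$ in probability, uniformly over sources $\theta\in\Theta$.

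Fix $s>0$ and put $\varepsilon_i=s/(n_i+s)$ and $\varepsilon_i'=s/(n_i'+s)$. The IDM credal sets are

$$A^i=\{(1-\varepsilon_i)\hat a^i+\varepsilon_iw\},\qquad B^i=\{(1-\varepsilon'_i)\hat b^i+\varepsilon'_iv\},$$

where $w$ and $v$ range over all distributions on states and on symbols.

**Definition 2.** The *learned iHMM* $\Lambda$ consists of the HMMs with initial distribution $\pi_{\hat\theta}$ and with $a_t^i\in A^i$, $b_t^i\in B^i$ chosen separately for each $t$ and $i$. The smallest and largest probabilities they assign to $o$ are $\underline p_\Lambda(o)$ and $\overline p_\Lambda(o)$.

Both bounds can be computed in time $O(TN^2)$ [1]. We use $\pi_{\hat\theta}$ because a single sequence provides only one initial state. A larger initial credal set only enlarges the output of the classifier, so our upper bounds on the error remain valid for it.

**Lemma 4.** *Let the training source be $\theta_n\to\theta$ in $\Theta$. Then $n_i/n$ and $n_i'/n$ tend to $\pi_\theta(i)$ in probability, and*

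$$\sqrt n\,I(\theta)^{1/2}(\hat\theta-\theta_n)\Rightarrow\mathcal N(0,\Sigma),\qquad 0\prec\Sigma\preceq\mathrm{Id},$$

*where $\Sigma$ depends only on $\theta$ and the learning method. Under BW, $\Sigma=\mathrm{Id}$.*

*Proof.* Under L, the row totals obey the law of large numbers. Each count minus its row total times the true probability is a martingale. The martingale central limit theorem gives $\sqrt n(\hat\theta-\theta_n)$ the usual multinomial limit covariance $I_c^{-1}$, where $I_c$ is the information per step in labeled data. The score of the observations is the conditional mean of the score of the labeled data, so $I\preceq I_c$.

Under BW, Lemma 1(a) shows that replacing the initial distribution by $\pi_{\hat\theta}$ changes the expected counts by $O(1)$. Up to $O(1)$, the score is therefore the sum of the expected counts times the gradients of the corresponding log-probabilities. At a fixed point, a transition row contributes $n_i\nabla\sum_ja^i(j)=0$, and likewise for emissions. Hence $\nabla\ell_n(\hat\theta)=O(1)$. Consistency and Lemma 3 give

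$$\sqrt n(\hat\theta-\theta_n)=I(\theta)^{-1}n^{-1/2}\nabla\ell_n(\theta_n)+o_P(1).$$

By (1), the row totals are within $O(1+n|\hat\theta-\theta_n|)$ of $\sum_t\gamma_t(i)$ computed under $\theta_n$. Lemma 2 finishes the proof. □

In particular, with probability tending to one, $\hat\theta$ and all distributions in its credal sets have entries above $\eta$, and all $\varepsilon_i,\varepsilon_i'$ are $O(1/n)$. We work on this event.

### 4.2. Evaluating the Classifier

There are $K$ classes, with sources $\theta_1,\dots,\theta_K\in\Theta$. Each supplies an independent training sequence of length $n$, from which $\Lambda_k$ is learned by the same method. A class $C$ is drawn uniformly, and $\theta_C$ generates an independent test sequence $O=O_{1:T}$.

Following [1], class $l$ *dominates* class $k$ if $\underline p_{\Lambda_l}(O)>\overline p_{\Lambda_k}(O)$. The classifier outputs the undominated classes.

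**Definition 3.** Let $\mathrm{Err}$ be the probability, over training and test data, that $C$ is not in the output. Let $\mathrm{Err}^*=1-K^{-1}\sum_o\max_kp_{\theta_k}(o)$ be the Bayes error. The *worst-case excess error* is

$$\mathcal E_n=\sup_{T\ge1}\ \sup_{\theta_1,\dots,\theta_K\in\Theta}\ (\mathrm{Err}-\mathrm{Err}^*).$$

## 5. Data Likelihood

The effect of imprecise transitions depends on how much the observations reveal about the states. Define

$$L_m^+=\sum_{o_{1:m}}\max_j p_\theta(o_{1:m}\mid Q_1=j),\qquad L_m^-=\sum_{o_{1:m}}\min_j p_\theta(o_{1:m}\mid Q_1=j).$$

The first sequence is nondecreasing and the second nonincreasing. Their limits satisfy $0\le L^-\le1\le L^+\le N$. The number $\log L_m^+$ is known in information theory as a maximal leakage [14]. Put

$$\kappa^+=N(M+L^+-2),\qquad\kappa^-=N(2-L^-),$$

$$\kappa(\theta)=\kappa^++\kappa^-=N(M+L^+-L^-)\ \ge\ NM.$$

**Theorem 1.** *Let $n,T\to\infty$, and let the training source of $\Lambda$ and the test source both converge to $\theta$ in $\Theta$. Then, in probability,*

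$$\frac nT\log\frac{\overline p_\Lambda(O)}{p_{\hat\theta}(O)}\to s\kappa^+(\theta),\qquad \frac nT\log\frac{p_{\hat\theta}(O)}{\underline p_\Lambda(O)}\to s\kappa^-(\theta).$$

*For arbitrary sources in $\Theta$ and arbitrary $T$, both logarithms are $O_P(T/n)$.*

*Proof.* Take $\lambda\in\Lambda$, specified by distributions $w_t^i$ and $v_t^j$. Its weights are those of $\hat\theta$ multiplied by $e^{g_t}$, where

$$g_t(i,j)=\varepsilon_i\Big(\frac{w_t^i(j)}{\hat a^i(j)}-1\Big)+\varepsilon_j'\Big(\frac{v_t^j(o_t)}{\hat b^j(o_t)}-1\Big)+O(n^{-2}).$$

The first summand is absent for $t=1$. Since $g_t=O(1/n)$, the last claim follows.

Let $\theta_n=(a,b)$ be the test source. Apply (2) at $\hat\theta$, and use (1) to replace the posterior under $\hat\theta$ by that under $\theta_n$. Uniformly in $\lambda$ and $o$,

$$
\begin{aligned}
\log\frac{p_\lambda(o)}{p_{\hat\theta}(o)}={}&\sum_{t\ge2}\sum_i\varepsilon_i\Big[\sum_jw_t^i(j)\frac{\xi_t(i,j)}{a^i(j)}-\gamma_{t-1}(i)\Big]\\
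&+\sum_{t}\sum_i\varepsilon_i'\,\gamma_t(i)\Big[\frac{v_t^i(o_t)}{b^i(o_t)}-1\Big]+O\Big(\frac T{n^2}+\frac Tn|\hat\theta-\theta_n|\Big).
\end{aligned}
$$

The remainder is $o_P(T/n)$. Each bracket has its own free distribution, because the parameters may vary in time. The maximum of the two sums therefore concentrates $w_t^i$ on a maximizer of $\xi_t(i,j)/a^i(j)$ and takes $v_t^i(o_t)=1$. The minimum uses a minimizer and $v_t^i(o_t)=0$.

The resulting summands are quasi-local, so by Lemma 2 it suffices to compute their means under $\theta$. We have

$$\frac{\xi_t(i,j)}{a^i(j)}=\frac{p_\theta(o_{1:t-1},Q_{t-1}=i)\;p_\theta(o_{t:T}\mid Q_t=j)}{p_\theta(o)}.$$

The maximum and minimum over $j$ thus have means $\pi_\theta(i)L^+_{T-t+1}$ and $\pi_\theta(i)L^-_{T-t+1}$. Also,

$$\mathbb E_\theta\gamma_t(i)=\pi_\theta(i),\qquad \mathbb E_\theta\frac{\gamma_t(i)}{b^i(O_t)}=M\pi_\theta(i).$$

By Lemma 4, $n\varepsilon_i$ and $n\varepsilon_i'$ tend to $s/\pi_\theta(i)$. After scaling by $n/T$, each state contributes $s[(L^+-1)+(M-1)]$ to the maximum and $s[(L^--1)-1]$ to the minimum. □

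## 6. Determinacy

A classifier could avoid all errors by returning every class. We first show that the iHMM classifier does not do this. The separation condition below is optimal, as explained in Section 8.

**Theorem 2.** *Let the sources $\theta_k,\theta_l\in\Theta$ and the length $T$ vary with $n$, and put $\delta=|\theta_k-\theta_l|$. Suppose that $\min(n,T)\,\delta^2\to\infty$. If the test sequence comes from class $k$, then $k$ dominates $l$ with probability tending to one.*

*Proof.* It suffices to consider subsequences on which $\theta_k\to\theta$ and $\theta_l\to\theta'$. We claim that, for some $\alpha>0$ and with probability tending to one,

$$\ell_T(\hat\theta_l)-\ell_T(\theta_k)\le-\alpha T\delta^2.\tag{6}$$

If $\theta'=\theta$, apply (3) with $u=\hat\theta_l-\theta_k$. Here $|u|/\delta\to1$ in probability, the linear term is $O_P(\sqrt T\delta)=o_P(T\delta^2)$, and $I(\theta)$ is positive definite.

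If $\theta'\ne\theta$, the bound on first derivatives lets us replace $\hat\theta_l,\theta_k$ by $\theta',\theta$ at a cost $o_P(T)$. The logarithms of the predictive probabilities are quasi-local. Lemma 2 and (5) then give (6).

By (3), $\ell_T(\hat\theta_k)-\ell_T(\theta_k)=O_P(\sqrt{T/n}+T/n)$. By Theorem 1, passing to lower and upper likelihoods costs $O_P(T/n)$. Both quantities are $o_P(T\delta^2)$, so (6) implies dominance. □

## 7. Reliability

We now state the main result. Let $\kappa=\inf_{\theta\in\Theta}\kappa(\theta)\ge NM$.

**Theorem 3.** *Let $\Theta$ be regular, let $s$ and $K$ be fixed, and let the iHMMs be learned by L or BW. For two classes,*

$$\limsup_{n\to\infty}\mathcal E_n\le\mathbb P\big(\chi^2_{d+1}>2s\kappa\big).\tag{7}$$

*For any $K\ge2$,*

$$\limsup_{n\to\infty}\mathcal E_n\le\exp\Big(-\tfrac25\Big(\sqrt{s\kappa}-\sqrt d-\sqrt{\tfrac12\log K}\Big)_+^2\Big).\tag{8}$$

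To read (7), recall the Chernoff bound $\mathbb P(\chi^2_m>xm)\le(xe^{1-x})^{m/2}$ for $x>1$. If $M\ge N$, then $d+1=NM+(N-1)^2\le2NM$. With $s=2$, the right side of (7) is thus at most $(2/e)^{NM}$. Using $d$ itself gives more: for three states, ten symbols and $s=2$, it is below $10^{-9}$.

The proof reduces the problem to one about Gaussian vectors, which we solve first.

### 7.1. A Gaussian Problem

Fix $\mu_1,\dots,\mu_K\in\mathbb R^d$, a matrix $0\prec\Sigma\preceq\mathrm{Id}$, and numbers $0<c<\infty$ and $g\ge0$. Draw $C$ uniformly and $X\sim\mathcal N(\mu_C,\mathrm{Id}/c)$. Independently, draw independent vectors $Y_k\sim\mathcal N(\mu_k,\Sigma)$. Let $e$ be the probability that

$$|X-Y_C|^2-|X-Y_l|^2>2g\quad\text{for some }l\ne C.\tag{9}$$

Let $e^*$ be the Bayes error for guessing $C$ from $X$ when the $\mu_k$ are known.

**Lemma 5.**

(a) *If $K=2$, then $e\le e^*+\mathbb P(\chi^2_{d+1}>2g)$.*

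(b) *In general, $e\le e^*+\exp\big(-\tfrac25(\sqrt g-\sqrt d-\sqrt{(\log K)/2})_+^2\big)$.*

*Proof.* (a) By symmetry take $C=1$. With $h=\mu_2-\mu_1$ and $\Phi$ the standard normal distribution function, $e^*=\Phi(-\sqrt c\,|h|/2)$.

The left side of (9) equals $\langle V,W\rangle$, where

$$V=Y_2-Y_1,\qquad W=2X-Y_1-Y_2.$$

These vectors are independent, because $Y_1$ and $Y_2$ have equal covariance. The vector $W$ has mean $-h$ and covariance at most $(4/c+2)\mathrm{Id}$. The variable $U=|V-h|^2/2$ is stochastically at most $\chi^2_d$.

Put $u=2g-U$. If $u>0$, then

$$2g+\langle V,h\rangle=\frac{|V|^2}2+\frac{|h|^2+2u}2\ \ge\ |V|\sqrt{|h|^2+2u}.$$

The conditional probability of (9) given $V$ is then at most

$$\Phi\Big(-\sqrt{\frac{|h|^2+2u}{4/c+2}}\Big)\le\Phi\Big(-\sqrt{\min\{c|h|^2/4,\ u\}}\Big)\le e^*+\mathbb P(G^2>u\mid V),$$

where $G$ is an independent standard normal variable. If $u\le0$, the last bound is at least one. Averaging gives $e\le e^*+\mathbb P(U+G^2>2g)$, which proves (a).

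(b) Draw an independent $X_l\sim\mathcal N(\mu_l,\mathrm{Id}/c)$ for every class, and let $X=X_C$. Define

$$H=\mathrm{Id}+c\Sigma,\qquad S_l=H^{-1}(Y_l+c\Sigma X_l).$$

The vector $X_l-Y_l$ is centered, has covariance $H/c$, and is uncorrelated with $S_l$. It is therefore independent of $S_l$. Moreover,

$$X_l-S_l=H^{-1}(X_l-Y_l),\qquad Y_l-S_l=-c\Sigma H^{-1}(X_l-Y_l).$$

These two vectors have covariances $H^{-1}/c$ and $c\Sigma^2H^{-1}\preceq\frac c{1+c}\mathrm{Id}$.

Given $S=(S_1,\dots,S_K)$, the class is uniform and $X\sim\mathcal N(S_C,H^{-1}/c)$. The best guess of $C$ from $(X,S)$ thus minimizes $(X-S_l)^\top H(X-S_l)$. It errs with probability at most $e^*$, since the Bayes rule based on $X$ alone is one of its competitors.

Suppose this guess is correct, and put $R=X-Y_C$. For every $l$,

$$(1+c)|X-S_l|^2\ge(X-S_l)^\top H(X-S_l)\ge R^\top H^{-1}R\ge\frac{|R|^2}{1+c}.\tag{10}$$

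Given $C$, the vectors $Y_l-S_l$, $l\ne C$, are independent of each other and of $(X,Y_C,S)$. The component of $Y_l-S_l$ along $X-S_l$ can therefore be written $\tau_lG_l$, with $0\le\tau_l\le\sqrt{c/(1+c)}$. Here the $G_l$ are independent standard normal variables, independent of $R$. Put $m=\max(0,\max_{l\neq C}G_l)$. By (10),

$$|X-Y_l|\ge\frac{|R|}{1+c}-m\sqrt{\frac c{1+c}}.$$

Let $\chi=(cR^\top H^{-1}R)^{1/2}$. Then $\chi^2\sim\chi_d^2$ and $|R|^2\le(1+c)\chi^2/c$. Using $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$, we obtain

$$|R|^2-|X-Y_l|^2\le\frac{2+c}{1+c}\,\chi^2+\frac{2\chi m}{1+c}\le2\Big(\chi+\frac m2\Big)^2.$$

Consequently $e\le e^*+\mathbb P(\chi+m/2>\sqrt g)$.

The variable $\chi+m/2$ is a $\sqrt{5/4}$-Lipschitz function of a standard Gaussian vector, and its mean is at most $\sqrt d+\sqrt{(\log K)/2}$. An $L$-Lipschitz function of such a vector exceeds its mean by $x\ge0$ with probability at most $e^{-x^2/(2L^2)}$ [15]. This proves (b). □

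### 7.2. Proof of Theorem 3

Choose sources and test lengths, depending on $n$, whose excess errors approach $\limsup\mathcal E_n$ along a subsequence. Passing to a further subsequence, assume that:

- every $\theta_k$ converges;
- $T/n\to c\in[0,\infty]$;
- each vector $\sqrt n(\theta_k-\theta_l)$ either converges or tends to infinity in norm.

*The case $c=0$.* By (4), Lemma 4 and Pinsker's inequality, $\|p_{\hat\theta_k}-p_{\theta_k}\|_1\to0$ in probability. Given the training data, the rule that maximizes $p_{\hat\theta_k}(O)$ has excess error at most $(2/K)\sum_k\|p_{\hat\theta_k}-p_{\theta_k}\|_1$. Its choice is undominated, since $\hat\theta_k\in\Lambda_k$. Hence $\limsup(\mathrm{Err}-\mathrm{Err}^*)\le0$.

*Reduction for $c>0$.* Put two classes in the same cluster if $\sqrt n(\theta_k-\theta_l)$ converges. By Theorem 2, the probability that the true class is dominated from another cluster tends to zero.

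Fix a cluster $J$, with common limit $\theta$, and a member $k_0$. For $l\in J$ set

$$\mu_l=\lim\sqrt n\,I(\theta)^{1/2}(\theta_l-\theta_{k_0}).$$

Let the test sequence come from $k\in J$. Lemma 4, expansion (3) and the independence of the sequences give, jointly for $l\in J$,

$$
\begin{aligned}
\frac nT\big(\ell_T(\hat\theta_l)-\ell_T(\theta_k)\big)&\Rightarrow\langle Y_l-\mu_k,X-\mu_k\rangle-\tfrac12|Y_l-\mu_k|^2\\
&=\tfrac12|X-\mu_k|^2-\tfrac12|X-Y_l|^2.
\end{aligned}\tag{11}
$$

Here $X$ and $Y_l$ are as in Section 7.1 with $C=k$, and $X=\mu_k$ if $c=\infty$.

By Theorem 1, the probability that $k$ is dominated within $J$ converges to the probability of (9) given $C=k$, with $g=s\kappa(\theta)\ge s\kappa$. The boundary of that event has probability zero, since the $Y_l$ have densities.

*The case $c=\infty$.* Event (9) requires $|Y_C-\mu_C|^2>2g$. Its probability is at most $\mathbb P(\chi^2_d>2s\kappa)$. This is at most the right side of (7) and, by Gaussian concentration, that of (8).

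*The case $0<c<\infty$.* Let $e_J$ and $e_J^*$ be the errors in the Gaussian problem for the cluster $J$. We have shown that

$$\mathrm{Err}\to\sum_J\frac{|J|}K\,e_J.$$

Revealing the cluster can only help the oracle. Its probability of success within $J$ is

$$\frac1{|J|}\sum_{k\in J}\mathbb E_{\theta_k}\frac{\max_{l\in J}p_{\theta_l}(O)}{\sum_{l\in J}p_{\theta_l}(O)}.$$

The integrand is a bounded continuous function of the log-likelihood ratios. These converge as in (11), with $\theta_l,\mu_l$ in place of $\hat\theta_l,Y_l$. The success probability therefore tends to $1-e_J^*$, and

$$\liminf\mathrm{Err}^*\ge\sum_J\frac{|J|}K\,e_J^*.$$

Clusters with one class have $e_J=e_J^*=0$. Applying Lemma 5 to the others proves (7) and (8). □

### 7.3. Arbitrary Rivals

For long test sequences, no assumptions on the sources or training of the competing classes are needed.

**Theorem 4.** *Let $\Lambda$ be learned by L or BW from $n$ symbols of a source $\theta_n\in\Theta$, which also generates the test sequence. Suppose that $T/n\to\infty$. Take any $K_n$ rival iHMMs, independent of the test sequence, with $\log K_n=o(T/n)$. Then*

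$$\limsup_{n\to\infty}\mathbb P(\text{some rival dominates }\Lambda)\le\mathbb P\big(\chi_d^2\ge2sN(M-1)\big).$$

*Proof.* Pass to a subsequence with $\theta_n\to\theta$. A lower likelihood sums to at most one over all sequences. For $x>0$, Markov's inequality shows that some rival has lower likelihood above $e^{xT/n}p_{\theta_n}(O)$ with probability at most $K_ne^{-xT/n}\to0$.

By Theorem 1, Lemma 4 and (3),

$$\frac nT\log\frac{\overline p_\Lambda(O)}{p_{\theta_n}(O)}\Rightarrow s\kappa^+(\theta)-\tfrac12|Y|^2,\qquad Y\sim\mathcal N(0,\Sigma).$$

Now use $\kappa^+\ge N(M-1)$ and $\Sigma\preceq\mathrm{Id}$, and let $x\to0$. □

## 8. What Reliability Requires

The guarantee depends on set-valued output, on time-varying parameters, and on a sufficiently large $s$. To examine the second ingredient, define the *tied classifier*. It uses the same IDM sets and dominance rule, but bounds the likelihood over stationary HMMs only. Definition 3 applies to any classifier.

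**Theorem 5.** *Let $K=2$, and let $\theta$ be an interior point of the regular set $\Theta$.*

(a) *Every classifier that always returns one class has $\liminf_n\mathcal E_n\ge1/2$.*

(b) *Under L or BW, the tied classifier has $\liminf_n\mathcal E_n\ge1/2$ for every choice of $s=s_n=o(\sqrt n)$.*

(c) *For every $\rho\in(0,1)$ there are $d_0$ and $\epsilon>0$, depending only on $\rho$, with the following property. If $d\ge d_0$ and $2s\kappa(\theta)\le\rho d$, then the iHMM classifier learned by BW has $\liminf_n\mathcal E_n\ge\epsilon$.*

*Proof.* (a) Take $\theta'$ at distance $\delta$ from $\theta$, with $n\delta^2\to0$ and $T\delta^2\to\infty$. By (3), the Bayes error tends to zero.

Compare the assignments $(\theta,\theta')$ and $(\theta',\theta)$ of sources to classes. Their training laws have Kullback-Leibler divergence $O(n\delta^2)\to0$, even with labeled states. Each test source has opposite labels under the two assignments. The two error probabilities therefore sum to $1-o(1)$.

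(b) All stationary members of a learned model lie within $O_P(s_n/n)=o_P(n^{-1/2})$ of $\hat\theta$. By the uniformity in (3), the scaled lower and upper log-likelihoods both have the limit (11). The limit problem thus has $g=0$.

Take the sources $\theta$ and $\theta+I(\theta)^{-1/2}h/\sqrt n$, with $h\ne0$, and let $T/n\to\infty$. The Bayes error tends to zero. The error of the tied classifier tends to $\mathbb P(|Y|>|h+Y'|)$, with $Y,Y'$ independent $\mathcal N(0,\Sigma)$ vectors. This tends to $1/2$ as $h\to0$.

(c) Use sources of the same form, with

$$\alpha=\frac\rho{1-\rho},\qquad|h|^2=\alpha d,\qquad \frac Tn\to c=\frac4{\alpha d}.$$

By Section 7.2, the Bayes error tends to $\Phi(-1)$. Under BW we have $\Sigma=\mathrm{Id}$. In the proof of Lemma 5(a), this gives $V\sim\mathcal N(h,2\,\mathrm{Id})$ and $W\sim\mathcal N(-h,(\alpha d+2)\mathrm{Id})$. The limiting error is therefore at least

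$$\mathbb E\,\Phi\Big(-\frac{\rho d+\langle V,h\rangle}{|V|\sqrt{\alpha d+2}}\Big).$$

This expression depends only on $\rho$ and $d$. As $d\to\infty$, we have $\langle V,h\rangle/d\to\alpha$ and $|V|^2/d\to\alpha+2$ in probability. The expression thus tends to

$$\Phi\Big(-\frac{\rho+\alpha}{\sqrt{\alpha(\alpha+2)}}\Big)=\Phi\big(-\sqrt{\rho(2-\rho)}\big)>\Phi(-1).\qquad\square$$

The argument for (a) also shows that the condition of Theorem 2 cannot be weakened. If $n\delta^2$ or $T\delta^2$ stays bounded, so does the divergence between the training laws or between the test laws. No method can then name the true class with probability tending to one under both assignments.

For two classes with sources near $\theta$ and Baum-Welch learning, (7) and Theorem 5(c) identify the critical prior strength

$$s^*=\frac d{2\kappa(\theta)}=\frac{M+N-2}{2(M+L^+-L^-)}.$$

If $s$ exceeds $s^*$ by a fixed factor, the limiting excess error is exponentially small in $d$. If it falls short by a fixed factor, the excess stays bounded away from zero as $d$ grows. We have $s^*<1$ whenever $M\ge N$, and $s^*\to1/2$ as $M/N\to\infty$. The customary values $s=1$ and $s=2$ are thus above the threshold whenever there are at least as many symbols as states.

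Imprecision in the emissions matters. If they are estimated but kept precise, the proofs go through with $\varepsilon_i'=0$, and $\kappa(\theta)$ becomes $N(L^+-L^-)\le N^2$. For fixed $s$ and $N$, Theorem 5(c) then applies to every sufficiently large alphabet.

## 9. Conclusion

An iHMM learned with the IDM contains the true model with vanishing probability. Even so, for regular discrete sources and equal training sizes, its classifier asymptotically discards the true class no more often than an oracle errs, up to an explicit tail term and uniformly in the test length. It also separates classes at the optimal rate. The reliability comes from letting parameters vary in time, which gives intervals of width $1/n$ an effect on the log-likelihood comparable to the systematic cost of estimation errors of size $1/\sqrt n$.

Our results give no rate of convergence in $n$, and for hidden training states they assume that Baum-Welch reaches a consistent fixed point. For more than two classes, (8) needs about twice the prior strength that (7) needs, and we do not know whether this is necessary. Finite-sample bounds, an oracle inequality for unequal training sizes, and continuous emissions remain open.
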